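# Multilevel Monte-Carlo methods for nested expectations with cusps and jumps: the exact complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bourgey, De Marco, Gobet and Zhou [BDGZ20] showed that $\mathbb E[g(\mathbb E[f(X,Y)|X])]$ can be estimated with mean-squared error $\epsilon^2$ at cost $\mathcal O(\epsilon^{-2})$ when $g$ is Lipschitz and piecewise smooth. They assume a moment of order $p>2$ for $f$, and a small ball estimate of exponent $\nu$ around the singularities of $g$. We keep these two hypotheses and allow $g$ to have singularities of any order $\gamma\in[0,1]$, jumps included, on an arbitrary closed subset of $\mathbb R^m$. We prove that the cost $\mathcal O(\epsilon^{-2})$ is attainable if and only if $\gamma+\nu(1-1/p)>1$. In all other cases we find the exact order of the optimal cost, including a factor $|\log\epsilon|^{2-2/p}$ at the threshold. The upper bounds come from a new adaptive Multilevel estimator, and the lower bounds hold for all adaptive black-box algorithms. We also obtain the optimal exponents for $1<p\le2$ and $\nu<2$.

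## 1 Introduction

A risk figure is often a function of a portfolio value that must itself be computed by simulation. This leads to the nested expectation
$$I:=\mathbb E[g(\mu)],\qquad \mu:=\mathbb E[f(X,Y)|X],\tag{1.1}$$
where $X$ and $Y$ are independent.

Motivated by Initial Margin, for which $g(x)=|x|$, Bourgey, De Marco, Gobet and Zhou [BDGZ20, Theorem 2.6] proved that the antithetic Multilevel Monte-Carlo (MLMC) estimator of $I$ has complexity $\mathcal O(\epsilon^{-2})$. They make three hypotheses:

- $g:\mathbb R\to\mathbb R$ is continuous, with a bounded and Hölder derivative between the points of a finite set $D$;
- $f(X,Y)\in L^p$ for some $p>2$;
- $\mathbb P(\operatorname{dist}(\mu,D)\le z)=\mathcal O(z^\nu)$ for some $\nu>0$.

The last two are mild and can be checked in financial models. The first excludes loss probabilities, margins that are called only above a threshold, and partial moments of order less than one.

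We remove this restriction. The function $g$ may now behave like $\operatorname{dist}(\cdot,D)^\gamma$ near a closed set $D\subset\mathbb R^m$, where $\gamma=1$ is a kink, $0<\gamma<1$ a cusp and $\gamma=0$ a jump. Set
$$\lambda:=\gamma+\nu\Big(1-\frac1p\Big)-1.\tag{1.2}$$
Our main result (Theorems 2.7 and 2.10) is that, for every $p>2$, $\nu>0$ and $\gamma\in[0,1]$, the optimal worst-case cost has the following exact order.

| Regime | Optimal cost |
|---|---|
| $\lambda>0$ | $\epsilon^{-2}$ |
| $\lambda=0$ | $\epsilon^{-2}\,(\log(1/\epsilon))^{2-2/p}$ |
| $\lambda<0$ | $\epsilon^{-2(1+\nu/p)/(\gamma+\nu)}$ |

The complexity bound of [BDGZ20] is the case $\gamma=1$ of the first line. The extension requires a different estimator: when $0<\lambda<\nu/2$, no method whose inner sample sizes are assigned in advance has cost $\mathcal O(\epsilon^{-2})$.

Let us compare with the existing literature. Plain nested simulation was analysed by Gordy and Juneja [GJ10]. The MLMC method of Giles [Gil08], in antithetic form, attains $\mathcal O(\epsilon^{-2})$ for functions with kinks under various hypotheses [BHR15, GG19, BDGZ20, HS23]. For a step function, Broadie, Du and Moallemi [BDM11] proposed to spend more inner samples near the jump. Giles and Haji-Ali [GH19] combined this idea with MLMC and obtained $\mathcal O(\epsilon^{-2}|\log\epsilon|^2)$; see also [HST22]. They assume that $|\mu|/\sigma$ has a bounded density near zero, where $\sigma^2$ is the conditional variance, and that a normalised conditional moment is bounded uniformly in $X$. Their hypotheses and ours are not comparable. Under the hypotheses of [BDGZ20] with $\nu=1$, our result shows that the optimal cost for a step function is $\epsilon^{-2-2/p}$.

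The closest work in method is that of Nguyen [Ngu26], together with the preprints of Dewasurendra [Dew26a, Dew26b] as described there. These papers study optimal adaptive costs for Lipschitz outer functions. In [Ngu26], where the samples are bounded, the function is split into dyadic shells and the scenarios are screened by pilot samples. We use both ideas. Information bounds for adaptive sampling from a population go back at least to Lee and Valiant [LV19].

The difficulty specific to our setting is that the moment of $f$ is averaged over $X$. The inner noise may be largest precisely when $\mu$ is near $D$, and it may come from rare values that a pilot sample misses. We therefore have no conditional concentration bound that is uniform in $X$. Our main device (Section 2.4) replaces the outer function, after a rejection by the pilot, with a random function. This function has the same conditional expectation at $\mu$, and its norm is observable and usually very small.

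Several other ingredients are borrowed. Randomised levels come from [RG15, BG15], truncated means from heavy-tailed estimation [BCL13], and the selection of a sample through its first element from survey sampling [Mid52]. Products of independent factors are also used in Taylor-series estimators [CCS24].

The paper is organized as follows. Section 2 contains the assumptions, the estimator, the lower bounds and the extension to $p\le2$. Section 3 gives an example in Initial Margin. Two technical lemmas are proved in the Appendix.

**Notations.** We write $p^*=p/(p-1)$, $z_k=2^{-k}$ and $\sigma^2=\mathbb E[|f(X,Y)-\mu|^2|X]$. The $\eta$-Hölder seminorm is $[\cdot]_\eta$, and for $z>0$,
$$\|h\|_{(z)}:=\|h\|_\infty+z\|\nabla h\|_\infty+z^{1+\eta}[\nabla h]_\eta .$$
The product rule gives $\|h_1h_2\|_{(z)}\le C\|h_1\|_{(z)}\|h_2\|_{(z)}$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $m$ and on the exponents and constants in the assumptions.

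## 2 Theoretical methodology

Throughout, $f$ takes values in $\mathbb R^m$ and $g:\mathbb R^m\to\mathbb R$ is Borel. We fix a non-empty closed set $D\subset\mathbb R^m$ and put $d(x)=1\wedge\operatorname{dist}(x,D)$.

**Assumption 2.1 (Singularities of order $\gamma$).** *The function $g$ is $C^1$ outside $D$. There exist $\gamma\in[0,1]$, $\eta\in(0,1]$ and $K_g$ such that*
$$|g(x)-g(y)|\le K_g|x-y|^\gamma\quad\text{for }0<|x-y|\le1,$$
*and, for $x\notin D$ and $|x-y|\le d(x)/2$,*
$$|\nabla g(x)|\le K_g\,d(x)^{\gamma-1},\qquad|\nabla g(x)-\nabla g(y)|\le K_g\,d(x)^{\gamma-1-\eta}|x-y|^\eta .$$

The functions of [BDGZ20] satisfy this with $\gamma=1$, and with $\gamma=0$ if jumps are allowed at the points of $D$. Other examples are $|x|^\gamma$ with $D=\{0\}$, and the indicator of any Borel set with boundary $D$.

**Assumption 2.2.** *For some $p>1$, $\|f(X,Y)\|_p\le K_p$.*

**Assumption 2.3 (Small ball estimate).** *For some $\nu>0$, $\mathbb P(\operatorname{dist}(\mu,D)\le u)\le K_\nu u^\nu$ for all $u>0$.*

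Requiring this only for small $u$, as in [BDGZ20], merely changes $K_\nu$. Likewise, the estimate with exponent $\nu$ implies the estimate with any smaller exponent.

An *algorithm* works with independent copies of $X$, called scenarios. At each step it chooses a scenario, new or already used, and receives $f(X,Y)$ for a fresh copy of $Y$. Its choices and its stopping time may depend on the values received and on auxiliary randomness. It knows $g$, $D$ and the parameters in the assumptions, and has no other access to $f$, $X$ or $Y$. Its *cost* is the expected number of evaluations of $f$. Computations involving only $g$ and $D$ are not counted.

With $s:=\max(2,p^*)$ and $\lambda$ as in (1.2), define
$$\mathcal C(\epsilon):=\begin{cases}\epsilon^{-s}&\text{if }\lambda>0,\\ \epsilon^{-s}|\log\epsilon|^{s/p^*}&\text{if }\lambda=0,\\ \epsilon^{-s(1+\nu/p)/(\gamma+\nu)}&\text{if }\lambda<0.\end{cases}\tag{2.1}$$
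For $p>2$ these are the rates in the table of the Introduction.

### 2.1 Adaptive Multilevel Monte-Carlo estimator

The levels of our estimator are indexed by the distance to $D$. The following decomposition is proved in Appendix A.1.

**Lemma 2.4.** *Under Assumption 2.1, there are $C^1$ functions $(g_k)_{k\ge0}$ such that $\|\nabla g_0\|_\infty+[\nabla g_0]_\eta\le C$ and*
$$|g-g_k|\le Cz_k^\gamma\,\mathbf 1_{\operatorname{dist}(\cdot,D)\le z_k/2}.$$
*For $k\ge1$, the function $h_k:=g_k-g_{k-1}$ vanishes where $\operatorname{dist}(\cdot,D)>z_k$, and $\|h_k\|_{(z_k)}\le Cz_k^\gamma$.*

The first proposition deals with regular functions such as $g_0$. Part (ii) is used only in Section 2.6.

**Proposition 2.5 (Estimate for a regular function).** *Let $a\in(1,2]$, and let $H\in C^1(\mathbb R^m)$ satisfy $\|\nabla H\|_\infty+[\nabla H]_\eta\le\Lambda$. Let $(\zeta_j)_{j\ge1}$ be i.i.d. with $\mathfrak m:=1+\mathbb E|\zeta_1|^a<\infty$.*

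*(i) If $a=2$, there is an estimator $Z$ with*
$$\mathbb EZ=H(\mathbb E\zeta_1),\qquad\mathbb E(Z-H(0))^2\le C\Lambda^2\mathfrak m .$$

*(ii) If $a<2$, $N\ge1$ and $\tau=2^{N/a}$, there is an estimator $Z_N$ with*
$$|\mathbb EZ_N-H(\mathbb E\zeta_1)|\le C\Lambda\mathfrak m\,\tau^{1-a},\qquad\mathbb E(Z_N-H(0))^2\le C\Lambda^2\mathfrak m\,\tau^{2-a}.$$

*Both estimators read on average at most $C\mathfrak m$ of the $\zeta_j$, and neither uses their law. Here $C$ depends only on $a$ and $\eta$.*

The second proposition is the main step. For $r\ge2$, let
$$J:=\lfloor r\rfloor+1,\qquad\phi(x):=\min(x^2,x^J)\quad(x\ge0).$$
We shall use the elementary bounds
$$\mathbf 1_{x>1}\le\phi(x)\le x^r,\qquad\phi(x+y)\le2^J(\phi(x)+\phi(y)),\qquad\phi(tx)\le t^2\phi(x)\ \ (0\le t\le1).\tag{2.2}$$

**Proposition 2.6 (Estimate at one scale).** *Let $r\ge2$, $0<\nu<2$, $z=z_k$ and $S\ge1$. Suppose that $f(X,Y)\in L^r$ and that the small ball estimate holds for $u\ge z$. Put*
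$$\Theta:=z^\nu+\mathbb E\,\phi(\sigma/S)+S^{2-2r}\,\mathbb E|f(X,Y)|^r .$$
*Let $h$ vanish where $\operatorname{dist}(\cdot,D)>z$, with $\|h\|_{(z)}\le1$. Then there is an estimator $W$, using a single scenario, such that*
$$\mathbb EW=\mathbb E\,h(\mu),\qquad\mathbb EW^2\le C\Theta,\qquad\operatorname{Cost}(W)\le CS^2z^{-2}\Theta .$$
*Here $C$ depends only on $m,r,\nu,\eta,K_\nu$.*

The parameter $S$ is the noise level for which the estimator is tuned. The small factor $\Theta$ multiplies both the second moment and the cost.

Let $Z$ be given by Proposition 2.5(i), applied conditionally on $X$ with $H=g_0$ and $\zeta_j=f(X,Y_j)$. Let $W_k$ be the estimator of $\mathbb E\,h_k(\mu)$ given, after rescaling $h_k$, by Proposition 2.6 with $r=p$ and a parameter $S_k$. From independent copies of these variables we form
$$\hat I:=\frac1{M_0}\sum_{j=1}^{M_0}Z^{(j)}+\sum_{k=1}^L\frac1{M_k}\sum_{j=1}^{M_k}W_k^{(j)} .\tag{2.3}$$

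**Theorem 2.7.** *Let Assumptions 2.1, 2.2 and 2.3 hold with $p>2$. For every $\epsilon\in(0,1/2]$, the parameters in (2.3) can be chosen so that*
$$\mathbb E(\hat I-I)^2\le\epsilon^2,\qquad\operatorname{Cost}(\hat I)\le C\,\mathcal C(\epsilon).$$
*In particular, the cost is $\mathcal O(\epsilon^{-2})$ whenever $\gamma+\nu(1-1/p)>1$. In that case $I$ also has an unbiased estimator with finite variance and finite cost.*

**Remark 2.8.** Suppose that $m=1$, $D$ is finite and $\mu$ has a bounded density, so that $\nu=1$. The cost is then $\mathcal O(\epsilon^{-2})$ for every cusp of order $\gamma>1/p$. For a jump and a general $\nu$, the cost is $\mathcal O(\epsilon^{-2})$ as soon as $\nu>p/(p-1)$.

*Proof of Theorem 2.7.* If $\nu\ge2$, then $\lambda>0$, and this remains true when $\nu$ is replaced by a number in $(p^*,2)$. We may therefore assume $\nu<2$. By rescaling $\epsilon$, it suffices to obtain a mean-squared error of at most $C\epsilon^2$.

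Let $L$ be the least integer with $z_L^{\gamma+\nu}\le\epsilon$. Since $\mathbb E\hat I=\mathbb E\,g_L(\mu)$, Lemma 2.4 and Assumption 2.3 bound the bias by $C\epsilon$. With $M_0=\lceil\epsilon^{-2}\rceil$, the first term of (2.3) has variance at most $C\epsilon^2$ and cost at most $C\epsilon^{-2}$.

Let $\Gamma$ be $1$, $L^{1/p^*}$ or $z_L^\lambda$, according as $\lambda>0$, $\lambda=0$ or $\lambda<0$. The identity $\lambda-(\gamma+\nu)=-(1+\nu/p)$ gives
$$z_L^{-2(1+\nu/p)}\le C\Gamma^2\epsilon^{-2}\le C\,\mathcal C(\epsilon).\tag{2.4}$$
Write $\Theta_k$ for the value of $\Theta$ at level $k$. We claim that $S_k\in[1,z_k^{-\nu/p}]$ can be chosen so that
$$\sum_{k=1}^Lz_k^{\gamma-1}S_k\Theta_k\le C\Gamma .\tag{2.5}$$

▷ If $\lambda\ne0$, take $S_k=z_k^{-\nu/p}$. We have $\phi(x)\le x^p$, $\mathbb E\sigma^p\le K_p^p$ and $2-2p\le-p$, so $\Theta_k\le Cz_k^\nu$. The $k$-th term of (2.5) is at most $Cz_k^\lambda$, and the claim follows.

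▷ If $\lambda=0$, take $S_k=1\vee(kz_k^\nu)^{-1/p}$. Since $kz_k^\nu$ is bounded, $S_k$ is comparable to $(kz_k^\nu)^{-1/p}$. We have $\Theta_k\le z_k^\nu+S_k^{-p}\theta_k$, where
$$\theta_k:=\mathbb E\Big[\sigma^p\min\big((S_k/\sigma)^{p-2},(\sigma/S_k)^{J-p}\big)\mathbf 1_{\sigma>0}\Big]+K_p^pS_k^{2-p}.$$
As $S_{k+1}/S_k\to2^{\nu/p}>1$, each interval $[x,2x]$ contains a bounded number of the $S_k$. Because $2<p<J$, the sum over $k$ of the minimum is bounded uniformly in $\sigma$, and hence $\sum_k\theta_k\le C$. Using $\gamma-1=-\nu/p^*$, we obtain
$$\sum_{k=1}^Lz_k^{\gamma-1}S_k\Theta_k\le C\sum_{k=1}^L\big(k^{-1/p}+k^{1/p^*}\theta_k\big)\le CL^{1/p^*},$$
which is (2.5).

Now set $M_k=\lceil\Gamma\epsilon^{-2}z_k^{\gamma+1}/S_k\rceil$. Since $\mathbb EW_k^2\le Cz_k^{2\gamma}\Theta_k$, the bound (2.5) shows that the levels $k\ge1$ have total variance at most $C\epsilon^2$. Their cost is at most
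$$C\sum_{k=1}^LM_kS_k^2z_k^{-2}\Theta_k\le C\Gamma^2\epsilon^{-2}+C\sum_{k=1}^Lz_k^{-2(1+\nu/p)}\le C\,\mathcal C(\epsilon),$$
by (2.5), the bound $\Theta_k\le C$, and (2.4).

Finally, suppose $\lambda>0$. Draw an independent level $\kappa\ge1$, with probabilities $q_k$ proportional to $z_k^{\gamma+1+\nu/p}$. Both $\sum_k\mathbb EW_k^2/q_k$ and $\sum_kq_k\operatorname{Cost}(W_k)$ are at most $C\sum_kz_k^\lambda<\infty$. Hence $Z+W_\kappa/q_\kappa$ has finite variance and finite cost, and its mean is $\lim_L\mathbb E\,g_L(\mu)=I$. □

### 2.2 Lower bounds for all other estimators

A lower bound requires that $g$ really vary by $z^\gamma$ at scale $z$.

**Assumption 2.9.** *There exist $C_0\ge1$ and points $x_k^\pm$, $k\ge1$, with $|x_k^\pm|\le C_0$ and*
$$|x_k^+-x_k^-|\le C_0z_k,\qquad\operatorname{dist}(x_k^\pm,D)\ge z_k/C_0,\qquad g(x_k^+)-g(x_k^-)\ge z_k^\gamma/C_0 .$$

This holds for $x^\gamma\mathbf 1_{x>0}$, with $D=\{0\}$ and $x_k^\pm=\pm z_k$. It also holds for $|x|^\gamma$ when $\gamma>0$, and with $\gamma=0$ for any function on $\mathbb R$ that jumps at an isolated point of $D$.

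**Theorem 2.10.** *Let $p>1$, $\nu>0$ and $\gamma\in[0,1]$, and let $g$ satisfy Assumption 2.9. Let $\mathcal F$ be the class of triples $(f,X,Y)$ that satisfy Assumptions 2.2 and 2.3 with $K_p=2C_0$ and $K_\nu=2(2C_0)^\nu$. For all small enough $\epsilon$, an algorithm whose mean-squared error is at most $\epsilon^2$ throughout $\mathcal F$ has cost at least $c\,\mathcal C(\epsilon)$ on some element of $\mathcal F$.*

*If moreover $p\ge2$ and the number of evaluations of each scenario is chosen before any value is observed, the worst-case cost is at least $c\,\epsilon^{-2-(\nu-2\lambda)/(\gamma+\nu)}$.*

Thus Theorem 2.7 is optimal for each fixed $g$ that satisfies Assumptions 2.1 and 2.9. The second statement applies to the plain nested estimator and to both Multilevel estimators of [BDGZ20], whatever their parameters.

### 2.3 Proof of the estimate for a regular function in Proposition 2.5

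**Construction.** Let $\tau_l=2^{l/a}$, $x^{[l]}=x\mathbf 1_{|x|\le\tau_l}$ and $A_l=2^{-l}\sum_{j\le2^l}\zeta_j^{[l]}$. For $l\ge1$, let $B_l'$ and $B_l''$ be the averages of $\zeta_j^{[l-1]}$ over the first and second halves of $\{1,\dots,2^l\}$, and let $B_l=(B_l'+B_l'')/2$. Put $\eta'=\eta$ if $a=2$, and $\eta'=0$ otherwise. Each level has two corrections, each with its own selection function:
$$\begin{aligned}\Delta_{l,1}&=H(A_l)-H(B_l),&w_{l,1}(x)&=\mathbf 1_{\tau_{l-1}<|x|\le\tau_l},\\ \Delta_{l,2}&=H(B_l)-\tfrac12H(B_l')-\tfrac12H(B_l''),&\quad w_{l,2}(x)&=\big(|x^{[l-1]}|/\tau_{l-1}\big)^{2+\eta'}.\end{aligned}$$
Let $\bar w_{l,i}=2^{-l}\sum_{j\le2^l}w_{l,i}(\zeta_j)$, and note that $\Delta_{l,i}=0$ when $\bar w_{l,i}=0$. With $U$ independent and uniform on $(0,1)$, and with $0/0=0$, define
$$Q_{l,i}=\mathbf 1_{U\le w_{l,i}(\zeta_1)}\frac{\Delta_{l,i}}{\bar w_{l,i}},\qquad Z_N=H(A_0)+\sum_{l=1}^N(Q_{l,1}+Q_{l,2}),\qquad Z=Z_\infty .$$

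**Cost.** The pair $(U,\zeta_1)$ determines which corrections must be computed. Since $2^l=2\tau_{l-1}^a$ and $2+\eta'>a$,
$$\sum_{l\ge1}2^l\big(w_{l,1}(x)+w_{l,2}(x)\big)\le2|x|^a+2|x|^{2+\eta'}\sum_{l:\,\tau_{l-1}\ge|x|}\tau_{l-1}^{a-2-\eta'}\le C|x|^a .$$
So almost surely only finitely many corrections are selected, and the expected number of terms read is at most $C\mathfrak m$.

**Mean.** Both $\Delta_{l,i}$ and $\bar w_{l,i}$ are invariant under permutations within each half and under the exchange of the halves. These permutations act transitively on the indices. After integrating over $U$, we may therefore replace $w_{l,i}(\zeta_1)$ by $\bar w_{l,i}$ inside the expectation. This gives
$$\mathbb EQ_{l,i}=\mathbb E\Delta_{l,i},\qquad\mathbb EQ_{l,i}^2=\mathbb E\big[\Delta_{l,i}^2/\bar w_{l,i}\big].\tag{2.6}$$
As $B_l'$ and $B_l''$ have the law of $A_{l-1}$, the means telescope to $\mathbb EZ_N=\mathbb EH(A_N)$.

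**Second moment.** We have $|H(A_0)-H(0)|\le\Lambda$ and $|\Delta_{l,1}|\le\Lambda\tau_l\bar w_{l,1}$. The functions $w_{l,1}$ have disjoint supports, so
$$\sum_{l\le N}|Q_{l,1}|\le2\Lambda|\zeta_1^{[N]}|.\tag{2.7}$$

For the other correction, $|\Delta_{l,2}|\le\Lambda|B_l'-B_l''|^{1+\eta'}$. Let $v_l=2^{-l}\sum_{j\le2^l}|\zeta_j^{[l-1]}|^2$. Write $B_l'-B_l''=\sum_{j\le2^{l-1}}y_j$, where
$$y_j=2^{1-l}\big(\zeta_j^{[l-1]}-\zeta_{j+2^{l-1}}^{[l-1]}\big),\qquad\sum_j|y_j|^2\le8\cdot2^{-l}v_l .$$
Exchanging the two members of any pair preserves the joint law, $v_l$ and $\bar w_{l,2}$. We may thus multiply the $y_j$ by independent symmetric signs $\varepsilon_j$. Expanding the fourth power gives $\mathbb E_\varepsilon|\sum\varepsilon_jy_j|^4\le3(\sum|y_j|^2)^2$, and $2+2\eta'\le4$. Jensen's inequality also gives $\bar w_{l,2}\ge(v_l/\tau_{l-1}^2)^{1+\eta'/2}$. By (2.6),
$$\mathbb EQ_{l,2}^2\le C\Lambda^2\,\mathbb E\Big[\frac{(2^{-l}v_l)^{1+\eta'}}{\bar w_{l,2}}\Big]\le C\Lambda^2\tau_{l-1}^{2+\eta'}2^{-l(1+\eta')}\,\mathbb E\,v_l^{\eta'/2}.\tag{2.8}$$

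▷ If $a=2$, the right side of (2.8) is at most $C\Lambda^2\mathfrak m\,2^{-l\eta/2}$. By (2.7) and Minkowski's inequality, $Z_N\to Z$ in $L^2$ and $\mathbb E(Z-H(0))^2\le C\Lambda^2\mathfrak m$.

▷ If $a<2$, the right side is at most $C\Lambda^2\tau_l^{2-a}$. Together with $\mathbb E|\zeta_1^{[N]}|^2\le\mathfrak m\tau_N^{2-a}$, this gives the second moment bound in (ii).

In both cases,
$$\mathbb E|A_N-\mathbb E\zeta_1|\le\mathfrak m\tau_N^{1-a}+\big(2^{-N}\mathfrak m\tau_N^{2-a}\big)^{1/2}\le2\mathfrak m\tau_N^{1-a}.$$
This proves the bias bound in (ii) and, on letting $N\to\infty$, the unbiasedness in (i). □

### 2.4 Proof of the estimate at one scale in Proposition 2.6

By a *$b$-average* we mean the average of $b$ fresh evaluations of $f$ in the current scenario. The following inequality of Fuk–Nagaev type is proved in Appendix A.2.

**Lemma 2.11.** *If $\hat E_b$ is a $b$-average and $0<u\le1$, then*
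$$\mathbb E\,\phi\Big(\frac{|\hat E_b-\mu|}u\Big)\le C\,\mathbb E\,\phi\Big(\frac\sigma{u\sqrt b}\Big)+C(bu^2)^{1-r}\,\mathbb E|f(X,Y)|^r,$$
*where $C$ depends only on $m$ and $r$.*

Set $\beta=1+\nu/2\in(\nu,2)$, $n=S^2z^{-2}$, and
$$b_i=\lceil n2^{-\beta(k-i)}\rceil,\qquad0\le i\le k .$$
The number being rounded is at least one, and $b_iz_i^2\ge S^22^{(2-\beta)(k-i)}$. Lemma 2.11 and (2.2) therefore give
$$\sum_{i=0}^k\mathbb E\,\phi\big(|\hat E_{b_i}-\mu|/z_i\big)\le C\Theta\sum_{i=0}^k2^{-(2-\beta)(k-i)}\le C\Theta .\tag{2.9}$$

**Step 1: screening.** For $i=0,\dots,k$ in turn, compute a $b_i$-average $c_i$. At the first $i$ with $\operatorname{dist}(c_i,D)>2z_i$, stop and call the scenario *rejected at stage $i$*. If there is no such $i$, call it *accepted*.

For the analysis, we may imagine that the averages of all stages are drawn in advance. Passing stage $i$ requires $\operatorname{dist}(\mu,D)\le3z_i$ or $|c_i-\mu|>z_i$. Hence, by (2.9),
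$$\mathbb P(\text{stage }i\text{ is passed})\le C(z_i^\nu+\Theta).\tag{2.10}$$
In particular, the scenario is accepted with probability at most $C\Theta$.

**Step 2: change of the outer function.** We construct a random function $F$ and an observable number $R\ge0$ such that
$$\mathbb E[F(\mu)|X]=h(\mu),\qquad\|F\|_{(z)}\le CR,\qquad\mathbb E\max(R,R^2)\le C\Theta .\tag{2.11}$$

If the scenario is accepted, take $F=h$ and $R=1$. If it is rejected at stage $i$, draw $b_i$-averages $e_1,\dots,e_J$ and set
$$V_j=\frac{e_j-c_i}{z_i},\qquad T=J\wedge\inf\{j:|V_j|>1\},\qquad\psi(x)=\frac{z_i(x-c_i)}{|x-c_i|^2},$$
$$F(x)=h(x)\prod_{j=1}^T\langle V_j,\psi(x)\rangle,\qquad R=\prod_{j=1}^T|V_j| .$$
Every point of the ball $|x-c_i|\le z_i$ is at distance more than $z_i\ge z$ from $D$. So $h$ vanishes on this ball, and we set $F=0$ there. We now check the three parts of (2.11).

▷ Condition on $X$ and on a screening that ends in rejection at stage $i$. If $h(\mu)=0$, then $F(\mu)=0$. Otherwise $\mu\ne c_i$, and the variables $\langle V_j,\psi(\mu)\rangle$ are i.i.d. with mean one. Their partial products form a martingale, and $T$ is a bounded stopping time. The conditional mean of $F(\mu)$ is therefore $h(\mu)$.

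▷ Multiply $\psi$ by a smooth cutoff at scale $z_i$, equal to zero for $|x-c_i|\le z_i/2$ and to one for $|x-c_i|\ge z_i$. This does not change $F$. The derivatives of order $0,1,2$ of the modified $\psi$ are bounded by $C$, $Cz_i^{-1}$, $Cz_i^{-2}$. As $z\le z_i$, we get $\|\langle V_j,\psi\rangle\|_{(z)}\le C|V_j|$. There are at most $J$ factors, so $\|F\|_{(z)}\le CR$.

▷ If all the $|V_j|$ are at most one, then $T=J$ and $R^2\le R\le\max_j|V_j|^J$. Otherwise $|V_T|>1$ and $R\le|V_T|$, so $\max(R,R^2)\le|V_T|^2$. In both cases
$$\max(R,R^2)\le\sum_{j=1}^J\phi(|V_j|).$$
Bound $|V_j|$ by $(|e_j-\mu|+|c_i-\mu|)/z_i$, sum over the possible stages $i$, and apply (2.2) and (2.9). The rejected scenarios then contribute at most $C\Theta$ to $\mathbb E\max(R,R^2)$. By (2.10), so do the accepted ones.

Stage $i$ uses at most $(J+1)b_i$ evaluations. By (2.10) and $\beta>\nu$, Steps 1 and 2 together cost at most
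$$Cn\sum_{i=0}^k2^{-\beta(k-i)}(z_i^\nu+\Theta)\le Cn\Theta .$$

**Step 3: estimation of $F(\mu)$.** Put $\pi=1\wedge R$ and $t=1\vee R$. With probability $1-\pi$, return $W=0$. Otherwise let $b=\lceil nt^2\rceil$, and use new $b$-averages $E_0,E_1,\dots$, drawn as needed. Return the estimator of Proposition 2.5(i) for
$$H(y)=\pi^{-1}F(E_0+zy),\qquad\zeta_j=(E_j-E_0)/z\quad(j\ge1).$$

Let $\mathcal G$ be generated by $X$ and Steps 1 and 2. Given $\mathcal G$ and $E_0$, the $\zeta_j$ are i.i.d., and the value of $H$ at their mean is $F(\mu)/\pi$. Thus $\mathbb E[W|\mathcal G]=F(\mu)$. This also holds when $R=0$, because then $F=0$.

Moreover, $\|H\|_{(1)}\le CR/\pi=Ct$ and
$$\mathbb E[|\zeta_1|^2|\mathcal G]=\frac{2\sigma^2}{bz^2}\le\frac{2\sigma^2}{S^2t^2}.$$
By Proposition 2.5(i),
$$\mathbb E[W^2|\mathcal G]\le C\pi\big(t^2+\sigma^2/S^2\big),$$
and the conditional cost of this step is at most $Cn\pi(t^2+\sigma^2/S^2)$.

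Finally, $\pi t^2=\max(R,R^2)$. Separating the cases $\sigma\le S$ and $\sigma>S$ gives $\pi\sigma^2/S^2\le R+\phi(\sigma/S)$. Taking expectations and using (2.11) proves the three assertions. □

### 2.5 Proof of the lower bounds in Theorem 2.10

We build two elements of $\mathcal F$, with laws $\mathbb P_0$ and $\mathbb P_1$, that are hard to distinguish. Let $\mathcal K$ be a set of $\ell$ positive integers, and put
$$q_k=(1-2^{-\nu})z_k^\nu,\qquad\alpha_k=z_k(\ell q_k)^{1/p},\qquad\delta_k=\frac{8C_0\,\epsilon}{\ell q_kz_k^\gamma}.$$
We shall choose $\mathcal K$ so that
$$\ell q_k\le1\quad\text{and}\quad\delta_k\le1/2\qquad(k\in\mathcal K).\tag{2.12}$$
In particular, $\alpha_k\le1/2$.

A scenario has type $k\in\mathcal K$ with probability $q_k$. With the remaining probability it has type $0$, and then $f\equiv x_1^-$. A scenario of type $k$ carries a hidden sign $\varsigma\in\{-1,1\}$ and returns
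$$f=\frac{x_k^++x_k^-}2+\frac{x_k^+-x_k^-}2\,\xi,$$
where $\xi$ has conditional mean $\varsigma$. Thus $\mu=x_k^\pm$ according to the sign. The laws are as follows.

- If $p\ge2$, then $\xi=\pm1/\alpha_k$ with probabilities $(1\pm\varsigma\alpha_k)/2$. The sign is positive with probability $1/2$ under $\mathbb P_0$, and $(1+\delta_k)/2$ under $\mathbb P_1$.
- If $p<2$, then $\xi=-1$ when $\varsigma=-1$. When $\varsigma=1$, $\xi=-1+2B/\pi_k$, where $B$ is Bernoulli with parameter $\pi_k=(\delta_k\alpha_k^p)^{1/(p-1)}$. The sign is positive with probability $0$ under $\mathbb P_0$, and $\delta_k/2$ under $\mathbb P_1$.

In both cases, Minkowski's inequality gives
$$\|f\|_p\le C_0+\Big(\sum_{k\in\mathcal K}q_k(C_0z_k/\alpha_k)^p\Big)^{1/p}=2C_0 .$$
Also,
$$\mathbb P(\operatorname{dist}(\mu,D)\le u)\le\sum_{k:\,z_k\le C_0u}q_k+\mathbf 1_{2C_0u\ge1}\le2(2C_0u)^\nu .$$
Both models therefore belong to $\mathcal F$. Their targets satisfy
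$$I_1-I_0\ge\sum_{k\in\mathcal K}\frac{q_k\delta_kz_k^\gamma}{2C_0}=4\epsilon .$$

**Information in one evaluation.** We add the type of each scenario to the observations; it has the same law in both models. Given the past, the posterior law of a sign depends only on the type of its scenario and the values that scenario has returned. We claim that the conditional Kullback–Leibler divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$ of the next evaluation of a scenario of type $k$ is at most $6(\alpha_k\delta_k)^s$.

▷ For $p\ge2$, let $\bar\varsigma_0,\bar\varsigma_1$ be the two posterior means of the sign. Bayes' formula gives $\bar\varsigma_1=(\bar\varsigma_0+\delta_k)/(1+\delta_k\bar\varsigma_0)$, so $|\bar\varsigma_1-\bar\varsigma_0|\le2\delta_k$. The two probabilities of observing $\xi>0$ lie in $[1/4,3/4]$ and differ by at most $\alpha_k\delta_k$. Bounding the divergence by the $\chi^2$ divergence gives $\frac{16}3(\alpha_k\delta_k)^2$.

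▷ For $p<2$, under $\mathbb P_0$ every observed value of $\xi$ is $-1$. After such a history, the $\mathbb P_1$-probability of a positive sign is at most $\delta_k/2$. The divergence is at most $-\log(1-\delta_k\pi_k/2)\le\delta_k\pi_k=(\alpha_k\delta_k)^{p^*}$.

**Number of evaluations.** Let $\hat I$ be the output, $N$ the total number of evaluations, and $N_k$ the number made on type $k$. By Markov's inequality, the event $A=\{\hat I<I_0+2\epsilon\}$ has $\mathbb P_0(A)\ge3/4$ and $\mathbb P_1(A)\le1/4$. Apply the chain rule to the first $n$ steps, and Pinsker's inequality to $A\cap\{N\le n\}$. Letting $n\to\infty$ yields
$$\frac12\le6\sum_{k\in\mathcal K}(\alpha_k\delta_k)^s\,\mathbb E_0N_k,\qquad\text{where}\quad\alpha_k\delta_k=C\epsilon\,\ell^{-1/p^*}z_k^{-\lambda}.\tag{2.13}$$
Consequently,
$$\mathbb E_0N\ge c\min_{k\in\mathcal K}\big(\ell^{1/p^*}z_k^\lambda/\epsilon\big)^s .$$

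Let $L$ be the largest integer with $q_Lz_L^\gamma\ge16C_0\epsilon$, so that $z_L^{\gamma+\nu}$ is comparable to $\epsilon$. Choose
$$\mathcal K=\{1\}\ \text{ if }\lambda>0,\qquad\mathcal K=\{\lceil L/2\rceil,\dots,L\}\ \text{ if }\lambda=0,\qquad\mathcal K=\{L\}\ \text{ if }\lambda<0 .$$
Each choice satisfies (2.12) for small $\epsilon$, and gives $\mathbb E_0N\ge c\,\mathcal C(\epsilon)$.

If the sample sizes are assigned in advance, take $\mathcal K=\{L\}$ whatever the sign of $\lambda$. The sizes are independent of the types, so $\mathbb E_0N_L=q_L\mathbb E_0N$. For $p\ge2$, (2.13) then gives $\mathbb E_0N\ge c\,\epsilon^{-2}z_L^{2\lambda-\nu}$, which is the second statement. □

### 2.6 A weaker moment hypothesis

Proposition 2.6 is explicit in the moments of $f$, so it can be applied to a truncated integrand. This lets us treat cusps and jumps when the variance is infinite.

**Theorem 2.12.** *Let Assumptions 2.1, 2.2 and 2.3 hold with $1<p\le2$ and $0<\nu<2$. If $\lambda\ne0$, a mean-squared error of $\epsilon^2$ is achieved at cost $\mathcal O(\mathcal C(\epsilon))$, which is optimal under Assumption 2.9. If $\lambda=0$, it is achieved at cost $\mathcal O(\epsilon^{-p^*}|\log\epsilon|^{p^*+1})$.*

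*Proof.* Here $s=p^*$. We first estimate $\mathbb E\,g_0(\mu)$. For $p=2$, proceed as in Theorem 2.7. For $p<2$, use Proposition 2.5(ii) with $a=p$ and the least $N$ such that $2^{-N/p^*}\le\epsilon$, and average over $2^N$ scenarios. In both cases the root mean-squared error is at most $C\epsilon$, and the cost is at most $C\epsilon^{-s}$.

Next we show that, for any $\epsilon_k>0$, the quantity $\mathbb E\,h_k(\mu)$ can be estimated with root mean-squared error $C\epsilon_k$ at cost
$$C(z_k^\lambda/\epsilon_k)^s .\tag{2.14}$$
Write $z=z_k$ and $\delta=\epsilon_kz^{-\gamma-\nu}$. If $\delta\ge1$, the estimator $0$ suffices. Otherwise define $\tau\ge1$ by $\tau^{1-p}=\delta z^{1+\nu}$, and let $\tilde f=f\mathbf 1_{|f|\le\tau}$, with conditional mean $\tilde\mu$. Then
$$\mathbb E|\tilde\mu-\mu|\le C\delta z^{1+\nu},\qquad\mathbb E|\tilde f|^2\le C\tau^{2-p}.$$
Since $h_k$ is $Cz^{\gamma-1}$-Lipschitz, replacing $\mu$ by $\tilde\mu$ creates a bias of at most $C\epsilon_k$. For $u\ge z$, Markov's inequality gives
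$$\mathbb P(\operatorname{dist}(\tilde\mu,D)\le u)\le K_\nu(2u)^\nu+C\delta z^{1+\nu}/u\le Cu^\nu .$$

We may therefore apply Proposition 2.6 to $\tilde f$, with $r=2$ and $S^2=\tau^{2-p}z^{-\nu}$. For this choice $\Theta\le Cz^\nu$. The average of $\lceil\delta^{-2}z^{-\nu}\rceil$ copies has variance at most $C\epsilon_k^2$. Its cost is at most
$$C\delta^{-2}\tau^{2-p}z^{-2-\nu}=Cz^\nu\tau^p=C(z^\lambda/\epsilon_k)^{p^*},$$
which proves (2.14).

Take $L$ as in the proof of Theorem 2.7, and set
$$\omega_k=z_k^{\lambda s/(s+1)},\qquad\epsilon_k=\epsilon\,\omega_k\Big/\sum_{j=1}^L\omega_j .$$
By Minkowski's inequality, the total error is at most $C\epsilon$. The total cost is at most $C\epsilon^{-s}\big(\sum_{k\le L}\omega_k\big)^{s+1}$. This is of order $\epsilon^{-s}$, $\epsilon^{-s}L^{s+1}$ or $\epsilon^{-s}z_L^{\lambda s}$, according as $\lambda>0$, $\lambda=0$ or $\lambda<0$. □

## 3 Application to Initial Margin with a threshold

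Consider a call option in the Black–Scholes setting of [BDGZ20, Section 3], with rate $r_0$, volatility $\sigma_0$ and maturity $T$. The notation is local to this section. The scenario is $X=(U,S_U)$, where $U$ is uniform on $[0,\tilde T]$ with $\tilde T<T$. The integrand $f$ of [BDGZ20, Proposition 3.1] is bounded by $CS_Ue^{C|Y|}$, with $Y$ standard normal, so it has moments of every order. Its conditional mean is the discounted exposure
$$\mu=\Psi_U(S_U),\qquad\Psi_t(x)=e^{-r_0t}\sigma_0\,x\,\delta^{call}(t,x),$$
where the delta $\delta^{call}(t,\cdot)$ is positive and increasing.

**Proposition 3.1.** *Let $a>0$. For every $\gamma\in(0,1]$, the quantity $\mathbb E[(|\mu|-a)_+^\gamma]$ can be estimated with mean-squared error $\epsilon^2$ at cost $\mathcal O(\epsilon^{-2})$. For $\mathbb E[|\mu|\mathbf 1_{|\mu|>a}]$, which describes a margin called only above the threshold $a$, the cost is $\mathcal O(\epsilon^{-2-\rho})$ for every $\rho>0$.*

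*Proof.* Both outer functions satisfy Assumption 2.1 with $D=\{-a,a\}$, the second with $\gamma=0$. As a function of $\log x$, $\log\Psi_t(x)$ has slope at least one. For $u\le a/2$, the event $|\Psi_t(S_t)-a|\le u$ therefore confines $\log S_t$ to an interval of length at most $\log\frac{a+u}{a-u}\le4u/a$.

The density of $\log S_t$ is bounded by $(2\pi\sigma_0^2t)^{-1/2}$, which is integrable on $[0,\tilde T]$. Since $\mu>0$, Assumption 2.3 holds with $\nu=1$. Hence $\lambda=\gamma-1/p$, and both statements follow from Theorem 2.7 with $p$ large enough. □

## 4 Conclusion

Under the moment and small ball hypotheses of [BDGZ20], we have determined the optimal worst-case cost, up to constants, for singularities of every order $\gamma\in[0,1]$. The rate $\epsilon^{-2}$ holds exactly when $\gamma+\nu(1-1/p)>1$, and adaptive sampling is necessary in part of this range.

For $p\le2$ the picture is not complete. When $\lambda=0$ and $\nu<2$, we only know that the power of the logarithm lies between $1$ and $p^*+1$. When $\nu\ge2$, our upper bounds are those obtained by lowering $\nu$, and they need not be sharp. The constants have not been optimised, and the estimator has not been tested numerically.

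## A Technical proofs

### A.1 Proof of Lemma 2.4

Let $\varrho$ be a smooth probability density supported in the unit ball, and let $\varrho_z=z^{-m}\varrho(\cdot/z)$. For $z=z_k$, put
$$\tilde g=g*\varrho_z,\qquad\chi=\mathbf 1_{\operatorname{dist}(\cdot,D)\le z/4}*\varrho_{z/8},\qquad g_k=\tilde g+(1-\chi)(g-\tilde g).$$
The function $\chi$ equals one within distance $z/8$ of $D$, vanishes beyond distance $3z/8$, and satisfies $|\nabla^j\chi|\le Cz^{-j}$. For $j=1,2$,
$$\nabla^j\tilde g(x)=\int\big(g(x-y)-g(x)\big)\nabla^j\varrho_z(y)\,dy .$$
The first condition of Assumption 2.1 thus gives $|\nabla^j\tilde g|\le Cz^{\gamma-j}$, and also $|g-\tilde g|\le K_gz^\gamma$. Since $g-g_k=\chi(g-\tilde g)$, the bound on $|g-g_k|$ follows.

Now consider the ball of radius $z/32$ around a point $x$. If $\operatorname{dist}(x,D)\le z/16$, then $g_k=\tilde g$ on this ball. Otherwise $d\ge z/32$ on the ball and its radius is at most $d(x)/2$, so the derivative bounds of Assumption 2.1 apply. In both cases $g_k$ is $C^1$ on the ball, and the product rule gives
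$$|\nabla g_k(x)|\le Cz^{\gamma-1},\qquad|\nabla g_k(x)-\nabla g_k(y)|\le Cz^{\gamma-1-\eta}|x-y|^\eta\quad(|x-y|\le z/32).$$
For $|x-y|>z/32$, the second inequality follows from the first. Taking $k=0$ gives the assertion on $g_0$. The assertions on $h_k=(g-g_{k-1})-(g-g_k)$ follow from the estimates at $k-1$ and $k$. □

### A.2 Proof of Lemma 2.11

We use Rosenthal's inequality [Ros70], applied to each coordinate. It states that, for i.i.d. centred vectors $\xi_j$ in $\mathbb R^m$ and $J\ge2$,
$$\mathbb E\Big|\sum_{j\le b}\xi_j\Big|^J\le C_{J,m}\Big((b\,\mathbb E|\xi_1|^2)^{J/2}+b\,\mathbb E|\xi_1|^J\Big).$$

Work conditionally on $X$. Let $\xi=f(X,Y)-\mu$, $y=\sigma/(u\sqrt b)$ and $e=b^{1-r}u^{-r}\mathbb E|\xi|^r$. Write $\xi=\xi'+\xi''$, where $\xi'$ and $\xi''$ are the centred versions of $\xi\mathbf 1_{|\xi|\le bu}$ and $\xi\mathbf 1_{|\xi|>bu}$. Denote their averages over the $b$ evaluations by $\bar\xi'$ and $\bar\xi''$. Then
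$$\mathbb E|\bar\xi''/u|^2\le\frac{(bu)^{2-r}\,\mathbb E|\xi|^r}{bu^2}=e,\qquad\mathbb E|\bar\xi'/u|^2\le y^2 .$$
Since $\mathbb E|\xi'|^J\le2^J(bu)^{J-r}\mathbb E|\xi|^r$, Rosenthal's inequality gives $\mathbb E|\bar\xi'/u|^J\le C(y^J+e)$. By (2.2),
$$\mathbb E\,\phi(|\hat E_b-\mu|/u)\le C\min(y^2,\,y^J+e)+Ce\le C(\phi(y)+e).$$
As $u\le1$ and $r\ge2$, we have $b^{1-r}u^{-r}\le(bu^2)^{1-r}$. It remains to integrate over $X$ and use $\mathbb E|f-\mu|^r\le2^r\,\mathbb E|f|^r$. □

## References

[BCL13] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59(11):7711–7717, 2013.

[BDGZ20] F. Bourgey, S. De Marco, E. Gobet, and A. Zhou. Multilevel Monte-Carlo methods and lower–upper bounds in Initial Margin computations. Preprint, January 7, 2020.

[BDM11] M. Broadie, Y. Du, and C. C. Moallemi. Efficient risk estimation via nested sequential simulation. *Management Science*, 57(6):1172–1194, 2011.

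[BG15] J. H. Blanchet and P. W. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Proceedings of the 2015 Winter Simulation Conference*, 3656–3667, 2015.

[BHR15] K. Bujok, B. M. Hambly, and C. Reisinger. Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives. *Methodology and Computing in Applied Probability*, 17(3):579–604, 2015.

[CCS24] N. Chopin, F. R. Crucinio, and S. S. Singh. Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313.

[Dew26a] P. Dewasurendra. When does adaptivity help nested Monte Carlo? Sharp rates for convex and Lipschitz functions. Preprint, 2026. DOI 10.5281/zenodo.25687000.

[Dew26b] P. Dewasurendra. The price of a kink: optimal estimation of nested expectations. Preprint, 2026. DOI 10.5281/zenodo.25747611.

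[GG19] M. B. Giles and T. Goda. Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI. *Statistics and Computing*, 29(4):739–751, 2019.

[GH19] M. B. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification*, 7(2):497–525, 2019.

[Gil08] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3):607–617, 2008.

[GJ10] M. B. Gordy and S. Juneja. Nested simulation in portfolio risk measurement. *Management Science*, 56(10):1833–1848, 2010.

[HS23] A.-L. Haji-Ali and J. Spence. Nested multilevel Monte Carlo with biased and antithetic sampling. arXiv:2308.07835.

[HST22] A.-L. Haji-Ali, J. Spence, and A. Teckentrup. Adaptive multilevel Monte Carlo for probabilities. *SIAM Journal on Numerical Analysis*, 60(4), 2022. arXiv:2107.09148.

[LV19] J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. arXiv:1904.09228.

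[Mid52] H. Midzuno. On the sampling system with probability proportionate to sum of sizes. *Annals of the Institute of Statistical Mathematics*, 3:99–107, 1952.

[Ngu26] S. P. Nguyen. Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.

[RG15] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5):1026–1043, 2015.

[Ros70] H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 8:273–303, 1970.
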